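# IDENTIFICATION AND ESTIMATION IN DYNAMIC BINARY CHOICE MODELS WITH NO-REGRET AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stationary dynamic discrete choice model with fully rational agents, the data identify neither the discount factor nor the rewards. We show that both are identified when agents have to learn the state transitions, whatever no-regret algorithm they use. We consider binary choice on a finite state space. Agents know their rewards, learn from their own recorded histories, and have vanishing average regret on an open set of positive transition kernels. If their preferences are not equivalent to myopic ones, data from one environment identify the population distribution of discount factors, even when the shock distribution is unknown. When it is known, they identify the joint distribution of discount factors and rewards, up to an additive constant in rewards.

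We also determine the cost of estimation, assuming common preferences, a known shock distribution, and action-dependent transition probabilities bounded away from zero. With $N\le e^{\sqrt T}$ agents, $T$ periods and regret at most $L$ per doubling of time, the minimax error is of order $\min\{1,\sqrt{L/\log(N\log T)}\}$ once $L$ exceeds a constant. For logit agents who follow an online policy gradient rule with suitable step sizes, the error falls to $O(N^{-1/2}+T^{-1/2})$.

## 1 INTRODUCTION

The dynamic discrete choice model of Rust (1987) is used to infer preferences from sequences of decisions and to predict behavior in new environments (see Rawat and Rust, 2026, for a survey). Its basic difficulty is that optimal behavior does not determine preferences. Interior stationary choice probabilities can be rationalized with any discount factor and any rewards for one of the actions (Rust, 1994; Magnac and Thesmar, 2002). The ambiguity in rewards is known in reinforcement learning as shaping (Ng et al., 1999), and it affects many counterfactual predictions (Kalouptsidi et al., 2021).

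Feng, Khmelnitskaya and Nekipelov (2020) question full rationality on computational grounds. Their agents know their rewards but may only be able to sample the transitions. They propose policy gradient as a behavioral assumption for estimating preferences, as an alternative to the no-regret assumption of Nekipelov et al. (2015). They do not study what either assumption identifies, or how much data it requires.

Existing routes to identification add structure. Some restrict payoffs (Magnac and Thesmar, 2002; Abbring and Daljord, 2020) or use time variation in optimal choices (Liu and Lin, 2026). Others observe the same preferences in several environments (Cao et al., 2021; Rolland et al., 2022). The work closest to ours observes an agent who is learning. Its positive results typically specify the algorithm: soft policy improvement in Jacq et al. (2019), gradient ascent in Ramponi et al. (2020), and confidence-bound bandit algorithms in Guo et al. (2021). Abdel Sadek et al. (2026) find in their model that no-regret alone reveals only the preferred action in each state.

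We ask what a no-regret learner reveals when she has private payoff shocks and is learning the transitions. The main observation is that her own luck acts as an experiment. In the true environment she will occasionally see a history that is typical of a different environment. Having low regret in that environment too, she must then act almost optimally for it. The econometrician sees the same history and can reweight the data accordingly. One environment therefore contains the variation that earlier work obtains from several. This has two consequences.

The first concerns identification. Histories generated under one kernel identify exactly the population distribution of the map from kernels to optimal choice probabilities (Theorem 3.1). On an open set of positive kernels, this map determines the discount factor of every agent who is not effectively myopic. With a known shock distribution it also determines her rewards (Theorem 3.2). Preferences may vary across agents and be correlated with their algorithms, and the number of types need not be finite, as it is in Kasahara and Shimotsu (2009).

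The second concerns the choice between the two behavioral assumptions. In the setting of Section 4, we obtain matching upper and lower bounds on estimation error under a regret assumption (Theorem 4.1). Even with bounded regret per doubling of time, a small error $\varepsilon$ requires $N\log T\ge\exp(c/\varepsilon^2)$. For logit policy gradient agents with suitable step sizes, $N$ and $T$ of order $\varepsilon^{-2}$ suffice (Theorems 4.2 and 4.3). In this sense the assumption proposed by Feng et al. (2020) is exponentially more informative. Our proofs do not use their concavity theorem.

## 2 PRELIMINARIES

In this section we describe the decision problem, recall why it is not identified under rationality, and define learning agents.

### 2.1 MARKOV DECISION PROCESS

The state space $\mathcal S$ has $n\ge2$ elements and the actions are $0$ and $1$. A kernel $P$ assigns to each pair $(s,a)$ a row vector $P(s,a)$ of next-state probabilities. Action $a$ in period $t$ pays $r(s_t,a)-a\xi_t$, where $\xi_t$ is the difference between the two choice-specific shocks.

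An agent's *type* is $\theta=(r,\beta)$, with discount factor $\beta\in[0,1)$. We remove the additive constant in $r$ by setting $r(s^\circ,0)=0$ at one reference state. We write $\Delta r(s)=r(s,1)-r(s,0)$, and use $\Delta$ in the same way for other arrays. The norm $|\cdot|$ is the largest absolute entry.

**Assumption 2.1.** *The shocks $\xi_t$ are i.i.d., integrable, and independent of the past. Their distribution function $F$ has a positive, continuously differentiable density $f\le\bar f$. Given everything up to period $t$, the state $s_{t+1}$ has law $P(s_t,a_t)$.*

The logit model is the case $F(x)=\sigma(x):=1/(1+e^{-x})$.

### 2.2 CONDITIONAL CHOICE PROBABILITIES AND THE RESPONSE FUNCTION

Let $G(x)=\mathbf E(x-\xi)_+$, so that $G'=F$. The optimal value $V_P$ and threshold $\pi_P$ solve
$$V_P(s)=r(s,0)+\beta P(s,0)V_P+G(\pi_P(s)),\qquad \pi_P=\Delta r+\beta\,\Delta P\,V_P. \tag{1}$$
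Action $1$ is optimal when $\xi_t\le\pi_P(s_t)$, which has probability $\delta_P(s)=F(\pi_P(s))$. We call $P\mapsto\delta_P$ the *response function* of the type. By the implicit function theorem, $V_P$, $\pi_P$ and $\delta_P$ are $C^2$ in $(\theta,P)$.

Let $P^*$ be the true kernel. A rational agent reveals only $\delta_{P^*}$. By (1), the type $\theta_\varepsilon$ defined by
$$\beta_\varepsilon=\beta+\varepsilon,\qquad r_\varepsilon(s,a)=r(s,a)-\varepsilon P^*(s,a)V_{P^*}+\text{constant} \tag{2}$$
has the same thresholds at $P^*$. This is the classical failure of identification.

**Definition 2.1.** *A type is* forward-looking *if $\beta>0$ and $r(s,0)+G(\Delta r(s))$ is not constant in $s$.*

By (1), the second condition holds if and only if $V_P$ is nonconstant, whatever $P$ is. A type that is not forward-looking has the myopic threshold $\Delta r$ under every kernel, so its optimal behavior cannot be distinguished from myopia.

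### 2.3 LEARNING AGENTS

An agent draws her type, a private random seed and her initial state from a joint law. A *learner* is a measurable rule that chooses $a_t$ from these, her past actions, and her past and current states and shocks. Neither the law nor the rule depends on $P$. Together they define a *population*. The seed may select the algorithm, so agents can learn in different ways. The econometrician observes states and actions from period $1$ on.

The loss in period $t$ is the shortfall in action value,
$$\ell_t=|\pi_P(s_t)-\xi_t|\cdot\mathbb 1\big\{a_t\ne\mathbb 1\{\xi_t\le\pi_P(s_t)\}\big\}.$$
Thus $\sum_{k\ge0}\beta^k\mathbf E\ell_{t+k}$ is the discounted payoff that a given type forgoes from period $t$ on. *Regret* is the sum of the losses. We write $\mathbf P_P$ and $\mathbf E_P$ for probability and expectation under kernel $P$.

**Definition 2.2.** *A population is* no-regret *on a set $\mathcal P$ of kernels if $t^{-1}\sum_{u\le t}\ell_u\to0$ in $\mathbf P_P$-probability for every $P\in\mathcal P$.*

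The set $\mathcal P$ consists of the environments to which agents can adapt. The data come only from $P^*\in\mathcal P$. Our arguments need the recorded history to be the agent's only source of information about which $P\in\mathcal P$ she faces.

## 3 WARM-UP: IDENTIFICATION FROM A SINGLE ENVIRONMENT

In this section we take the distribution of observed histories as known. We first characterize what it reveals.

**Theorem 3.1.** *Let the kernels in $\mathcal P\ni P^*$ have a common support whose graph on $\mathcal S$ is strongly connected. Suppose two no-regret populations on $\mathcal P$, possibly with different $F$, generate the same distribution of observed histories under $P^*$. Then their response functions on $\mathcal P$ have the same distribution.*

*Conversely, two distributions of types with the same distribution of response functions can be given no-regret learners that generate the same data.*

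The proof is in Appendix A. Changing the kernel multiplies the probability of a history by a known factor. The data therefore determine how the population would behave under $P_1$ for a long time, then under $P_2$ for much longer, and so on. Each agent would display $\delta_{P_1},\delta_{P_2},\dots$ in turn, which reveals their joint distribution.

**Theorem 3.2.** *Let $\mathcal P$ be a nonempty convex set of kernels with positive entries, open in the set of all kernels. Suppose forward-looking types $\theta$ and $\tilde\theta$, with shock distributions $F$ and $\tilde F$, have the same response function on $\mathcal P$. Then:*

1. *$\tilde\beta=\beta$.*
2. *If $\tilde F=F$, then $\tilde r=r$.*
3. *In general there are $\lambda>0$ and constants $c_s$ such that $\tilde F(\lambda x+c_s)=F(x)$ on the nondegenerate interval $\{\pi_P(s):P\in\mathcal P\}$, for each $s$.*

*Consequently, for no-regret populations of forward-looking types on $\mathcal P\ni P^*$, the distribution of $\beta$ is identified without knowledge of $F$. If $F$ is known, the distribution of $(r,\beta)$ is identified.*

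The set $\mathcal P$ may be an arbitrarily small neighborhood of $P^*$. That variation in transitions can identify rewards is the idea of Cao et al. (2021) and Rolland et al. (2022). Our proof gives closed forms for both $\beta$ and $r$ in terms of $\delta_P$ and its derivative in $P$.

## 4 THE RATE OF ESTIMATION

Theorem 3.1 may rely on very rare histories. In this section we determine how much data is needed. All proofs are in Appendix B.

### 4.1 THE STATISTICAL MODEL

We observe $N$ independent agents for $T$ periods, together with their final states. For convenience, $T\ge4$ is a power of two. Put
$$\Lambda=\log(N\log_2T).$$

**Assumption 4.1.** *The distribution $F$ is known. All agents have the same type $\theta\in\Theta$, where $\Theta$ is a compact set of forward-looking types with nonempty interior. For a fixed $\kappa\in(0,1/(4n)]$, the set $\mathcal P$ consists of the kernels with all entries at least $\kappa$. The unknown kernel $P^*$ has entries at least $2\kappa$ and satisfies $|\Delta P^*|\ge\kappa$.*

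This assumption holds throughout the section. Positive constants $c,C,L_0$ may depend on $n,\kappa,\Theta,F$.

The *windows* are the intervals $I_t=(t/2,t]$ for $t=2,4,\dots,T$.

**Definition 4.1.** *The class $\mathcal L(L)$ consists of the learners with $\sum_{u\in I_t}\mathbf E_P\ell_u\le L$ for every window and every $P\in\mathcal P$.*

Constant $L$ gives total regret $O(\log T)$. For a class $\mathcal C$, the *minimax error* $e(\mathcal C)$ is the infimum of the $e$ for which some estimator satisfies $|\hat\theta-\theta|\le e$ with probability at least $3/4$. The guarantee must hold for every admissible $\theta$ and $P^*$ and every learner in $\mathcal C$.

### 4.2 THE MINIMAX RATE FOR NO-REGRET AGENTS

**Theorem 4.1.** *If $L\ge L_0$ and $\log N\le\sqrt T$, then*
$$c\min\Big\{1,\sqrt{L/\Lambda}\Big\}\le e(\mathcal L(L))\le C\min\Big\{1,\sqrt{L/\Lambda}\Big\}.$$
*If also $L\ge L_0\log T$, the same bounds hold for the class of learners whose total expected regret is at most $L$ for every $P\in\mathcal P$.*

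*The lower bounds hold for every $N$, and for estimating $\beta$ alone. The estimator does not use $L$. Its bound holds at any fixed confidence level, with a larger $C$.*

For $N=1$, the theorem says that one agent's type can be estimated uniformly consistently if and only if $L=o(\log\log T)$. Under a total regret bound of $\sqrt T$, a small fixed error requires $\exp(\Omega(\sqrt T))$ agents.

The estimator reweights histories toward kernels at distance of order $\sqrt{\Lambda/t}$ from $P^*$. This is the size of the largest sampling fluctuations in the data. Choice frequencies are within about $\sqrt{L/t}$ of optimal, so difference quotients have error $\sqrt{L/\Lambda}$.

The lower bound adapts Hodges' superefficient estimator (see van der Vaart, 1998, Chapter 8). An agent of type $\theta_\varepsilon$ imitates type $\theta$ whenever her data are compatible with $P^*$. This hides her type and costs little regret in any environment.

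### 4.3 REGULAR LEARNERS

The imitating agent makes systematic errors in environments near $P^*$. We now limit such errors, in analogy with the regular estimators of asymptotic statistics. Let
$$Y_t^P(s)=\sum_{u\in I_t}\mathbb 1\{s_u=s\}\,(a_u-\delta_P(s)).$$

**Definition 4.2.** *The class $\mathcal R(L)$ of* regular *learners consists of those in $\mathcal L(L)$ with $|\mathbf E_PY_t^P(s)|\le L$ for every window, every state and every $P\in\mathcal P$.*

Individual errors in choice frequencies may still be of order $\sqrt{L/t}$, but their population average is $O(L/t)$.

**Theorem 4.2.** *For $L\ge1$,*
$$e(\mathcal R(L))\le C\big(\sqrt{L/N}+L/\sqrt T\big).$$
*For $L\ge L_0$,*
$$e(\mathcal R(L))\ge c\big((N\log T)^{-1/2}+(T\Lambda)^{-1/2}\big).$$

For constant $L\ge L_0$, the rate is therefore $N^{-1/2}+T^{-1/2}$ up to logarithmic factors.

### 4.4 THE RATE FOR POLICY GRADIENT AGENTS

Let $F=\sigma$. We consider the online form of REINFORCE (Williams, 1992) due to Baxter et al. (2001). The agent keeps thresholds $x_t\in[-B,B]^{\mathcal S}$ and chooses $a_t=\mathbb 1\{\xi_t\le x_t(s_t)\}$. Let $p_t$ be the probability that her rule gave to the chosen action, and let $R_t=r(s_t,a_t)-\log p_t$. Starting from $z_0=0$, she updates
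$$z_t=\beta z_{t-1}+\big(a_t-\sigma(x_t(s_t))\big)e_{s_t},\qquad x_{t+1}=\operatorname{clip}_{[-B,B]}(x_t+\alpha_tR_tz_t). \tag{3}$$
Here $e_s$ is a unit vector. The initial $x_1$ is any point of the box, for example the myopic threshold. The agent stores neither a kernel nor a value function.

**Theorem 4.3.** *Let $B$ be a sufficiently large constant and let $\alpha_t=At^{-\gamma}$, where $A>0$ and $\gamma\in(1/2,1]$. If $\gamma=1$, let $A$ be sufficiently large. Then the learner (3) belongs to $\mathcal R(CT^{1-\gamma})$, where $C$ also depends on $A,B,\gamma$.*

*In particular, for $\gamma=1$ the estimator of Theorem 4.2 has error $O(N^{-1/2}+T^{-1/2})$ with probability at least $3/4$.*

The estimator uses neither the step sizes nor the form of (3).

## 5 APPLICATION TO THE BUS ENGINE MODEL

Theorem 3.1 also covers sparse, parametric kernels. Consider the model of Rust (1987), which is the benchmark in Feng et al. (2020).

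Mileage lies in $\{0,\dots,m\}$. Its increment $j\in\{0,\dots,d\}$ has probability $q_j>0$, where $1\le d\le m$. Keeping the engine (action $0$) costs $c(s)$ and leads to $s\oplus j=\min\{s+j,m\}$. Replacing it costs $RC$ and leads to $j$. Shocks are logit, and $c$ is unrestricted apart from $c(0)=0$. Under rationality $\beta$ is not identified, because the transformation (2) stays within this model, up to an additive constant.

**Corollary 5.1.** *Suppose the population is no-regret on an open set of increment distributions containing the true one. Suppose every type has $\beta>0$ and nonconstant $c$. Then the joint distribution of $(\beta,RC,c)$ is identified.*

The proof is in Appendix C. The rates of Section 4 assume positive kernels and are not claimed for this model.

## APPENDIX

## A OMITTED PROOFS IN SECTION 3

We repeatedly use one bound. If the agent uses threshold $x$ in state $s$, she errs only when $\xi$ lies between $x$ and $\pi_P(s)$. Hence
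$$\text{her conditional expected loss is at most }\ \bar f\,(x-\pi_P(s))^2/2. \tag{4}$$

### A.1 PROOF OF THEOREM 3.1

*Choice frequencies converge.* Fix $P\in\mathcal P$. For any $\eta>0$, the fraction of suboptimal actions up to time $t$ is at most
$$\frac1{\eta t}\sum_{u\le t}\ell_u+\frac1t\sum_{u\le t}\mathbb 1\{|\pi_P(s_u)-\xi_u|\le\eta\}.$$
The second term has mean at most $2\bar f\eta$. The fraction therefore tends to zero in probability.

Let $\nu_t(s,a)$ be the empirical frequencies up to time $t$, with marginals $\nu_t(s)$. The law of large numbers for bounded martingale differences now gives, in probability,
$$\nu_t(s,1)-\delta_P(s)\nu_t(s)\to0,\qquad \nu_t(\cdot)-\sum_{s,a}\nu_t(s,a)P(s,a)\to0 .$$
For each type, the chain under $\delta_P$ is irreducible. The limiting equations thus have a unique probability solution, and it is positive. Passing to almost surely convergent subsequences shows that $\rho_t(s):=\nu_t(s,1)/\nu_t(s)$ converges in probability to the agent's own $\delta_P(s)$.

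*Changing the environment.* Suppose transition $u$ uses a kernel $Q_u\in\mathcal P$. The joint law of the type, seed, shocks and history up to time $t$ then has density
$$\prod_{u<t}\frac{Q_u(s_u,a_u,s_{u+1})}{P^*(s_u,a_u,s_{u+1})} \tag{5}$$
with respect to its law under $P^*$. This density depends only on the observed history. The two populations therefore have the same observed law under every such sequence of kernels.

Fix $P_1,\dots,P_k\in\mathcal P$ and $\eta>0$. We choose $1=t_0<t_1<\dots<t_k$ inductively, using $P_j$ for transitions $t_{j-1}\le u<t_j$. The law up to $t_j$ has a density with respect to $\mathbf P_{P_j}$ that is bounded independently of $t_j$. So we can take $t_j$ large enough that, in both populations, $|\rho_{t_j}-\delta_{P_j}|\le\eta$ with probability at least $1-\eta/k$.

The vector $(\rho_{t_1},\dots,\rho_{t_k})$ has the same law in both populations. Letting $\eta\to0$ shows that $(\delta_{P_1},\dots,\delta_{P_k})$ does too. These finite-dimensional laws determine the law of the continuous response function.

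*The converse.* Fix an initial state and a dense sequence in $\mathcal P$. At time $t$, let the agent select the kernel $Q$ closest to her empirical kernel among the first $t$ in the sequence, and use thresholds $\pi_Q$. The law of her observed history depends only on her response function.

For each type, her choice probabilities are bounded away from $0$ and $1$. Every state-action pair is therefore visited infinitely often, and the selected kernel converges almost surely to the true one. By (4), $\mathbf E_P[\ell_t\mid\theta]\to0$, so the population is no-regret. ∎

### A.2 PROOF OF THEOREM 3.2

Put $W=\beta V_P$. Let $\bar P$ be the state transition matrix under $\delta_P$, and define
$$K=\beta\,\Delta P\,(I-\beta\bar P)^{-1}.$$
A *direction* is an array $E$ whose rows $E(s,a)$ sum to zero. Let $D[E]$ be the derivative of $\delta_P$ in direction $E$. Put $g(s,a)=E(s,a)W$ and $\bar g(s)=(1-\delta_P(s))g(s,0)+\delta_P(s)g(s,1)$. Differentiating (1) gives
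$$\dot V=(I-\beta\bar P)^{-1}\bar g,\qquad D[E](s)=f(\pi_P(s))\,(\Delta g+K\bar g)(s). \tag{6}$$

For a state $s$ and a row vector $w$ summing to zero, define two directions supported on the rows of $s$:

- $E_1^{s,w}$ has row $(1-\delta_P(s))w$ for action $1$ and row $-\delta_P(s)w$ for action $0$. It gives $\bar g=0$ and $\Delta g=(wW)e_s$.
- $E_2^{s,w}$ has row $w$ for both actions. It gives $\Delta g=0$ and $\bar g=(wW)e_s$.

By (6),
$$D[E_1^{s,w}](s)=f(\pi_P(s))\,wW,\qquad D[E_2^{s',w}](s)=f(\pi_P(s))\,K(s,s')\,wW. \tag{7}$$

*Part 1.* Choose $P\in\mathcal P$ with $\Delta P\ne0$, so that $K\ne0$. Since $W$ is nonconstant, some difference $w$ of two unit vectors has $wW\neq0$. The first expression in (7) shows which differences qualify. The definition of $K$ gives $K=\beta(\Delta P+K\bar P)$. Therefore
$$K(s,s')=\frac{D[E_2^{s',w}](s)}{D[E_1^{s,w}](s)},\qquad \beta=\frac{\|K\|}{\|\Delta P+K\bar P\|}, \tag{8}$$
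where $\|\cdot\|$ is the Frobenius norm. These formulas involve only the response function, and not $F$.

*Part 2.* If $F$ is known, so is $\pi_P=F^{-1}(\delta_P)$. Then (7) gives $W$ up to a constant, and (1) gives
$$r(s,0)=W(s)/\beta-P(s,0)W-G(\pi_P(s)),\qquad \Delta r=\pi_P-\Delta P\,W. \tag{9}$$
The normalization of $r$ fixes the remaining constant.

*Part 3.* By (7), at the chosen $P$ the vector $\tilde W-\lambda W$ is constant for some $\lambda>0$. Along any segment in $\mathcal P$, both $W$ and $\tilde W$ satisfy the same linear differential equation,
$$\dot W=\beta(I-\beta\bar P)^{-1}\bar E\,W,$$
where $\bar E$ averages the rows of the direction under $\delta_P$. Constant vectors solve this equation, so $\tilde W-\lambda W$ remains constant throughout $\mathcal P$.

By (1), $\tilde\pi_P(s)=\lambda\pi_P(s)+c_s$ with $c_s=\Delta\tilde r(s)-\lambda\Delta r(s)$. Equality of the choice probabilities gives the claim. The interval is nondegenerate by (7).

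Finally, (8) and (9) are measurable functions of the response function. The statements about populations follow from Theorem 3.1. ∎

## B OMITTED PROOFS IN SECTION 4

### B.1 AUXILIARY RESULTS

Fix a basis $\mathcal E$ of the space of directions, with $|E|\le1$ for each $E\in\mathcal E$.

**Lemma B.1.** *From estimates of $P^*$, $\delta_{P^*}$ and $(D[E])_{E\in\mathcal E}$ at $P^*$ with error at most $e$, one can compute $\hat\theta\in\Theta$ with $|\hat\theta-\theta|\le Ce$.*

*Proof.* The map from $(\theta,P^*)$ to these quantities is continuous on a compact set. Near each point of its image, (7)–(9) give a $C^1$ left inverse. The inverse is thus locally Lipschitz on a compact set, and hence Lipschitz. Apply it to a point of the image nearest to the estimates. ∎

Let $v_t(s)$ be an agent's number of visits to $s$ during $I_t$. Let $\hat\delta_t(s)$ be her frequency of action $1$ at these visits, or $0$ if there are none. Let $\hat P$ be the empirical kernel pooled over agents, with undefined entries and entries below $2\kappa$ replaced by $2\kappa$.

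**Lemma B.2.** *For a learner in $\mathcal L(L)$ with $L\ge1$, and for $P\in\mathcal P$,*
$$\mathbf E_PY_t^P(s)^2\le CLt,\qquad \mathbf E_P|\hat\delta_t-\delta_P|^2\le CL/t.$$
*Moreover, for every $y>0$,*
$$\mathbf P_{P^*}\big(|\hat P-P^*|>y/\sqrt{NT}\big)\le C/y^2+CL/T.$$

*Proof.* Condition on everything preceding $\xi_u$. Let $p_u$ be the probability of action $1$ and $q_u$ the probability of a suboptimal action. Then $|p_u-\delta_P(s_u)|\le q_u$. The conditional expected loss is at least
$$\int_0^\infty(q_u-2\bar fy)_+\,dy=q_u^2/(4\bar f).$$
Write $Y_t^P(s)$ as a martingale plus $\sum_{u\in I_t}\mathbb 1\{s_u=s\}(p_u-\delta_P(s))$. The Cauchy–Schwarz inequality gives the first bound.

Each state has conditional probability at least $\kappa$ in every period after the first. By Chebyshev's inequality, $v_t(s)\ge\kappa t/4$ except with probability $C/t$. The second bound follows from $\hat\delta_t-\delta_P=Y_t^P/v_t$.

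It follows that an agent visits every state-action pair at least $cT$ times, except with probability $CL/T$. By Markov's inequality, at least half of the agents do so, except with probability $2CL/T$. On this event each empirical transition frequency has denominator at least $cNT/2$. Its centered numerator is a martingale with variance at most $NT$. This proves the last bound. ∎

For $E\in\mathcal E$, $0<h\le\kappa$ and $1\le\tau<t$, define the weight
$$w=\prod_{\tau\le u<t}\Big(1+h\frac{E(s_u,a_u,s_{u+1})}{P^*(s_u,a_u,s_{u+1})}\Big).$$
By (5), it changes the kernel of these transitions to $P^*+hE\in\mathcal P$. Let $\hat w$ be the same product with $\hat P$ in place of $P^*$. Under $P^*$, conditioning on the history up to time $\tau$ and treating one factor at a time gives
$$\mathbf E[w\mid\text{past}]=1,\qquad \mathbf E[w^2\mid\text{past}]\le e^{nh^2t/(2\kappa)},\qquad |\log(\hat w/w)|\le Cth|\hat P-P^*|. \tag{10}$$

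In the next two subsections we fix $\eta>0$ and allow constants to depend on it. An event is *likely* if it has probability at least $1-\eta$. We intersect a number of likely events that depends only on $n$, so any fixed confidence level can be reached. Whenever an estimator is undefined, it returns a fixed point of $\Theta$.

### B.2 THE UPPER BOUND IN THEOREM 4.1

Since $\Theta$ is bounded, we may assume that $\Lambda$ is large and that $1\le L\le\Lambda$. Terms $o(1)$ are uniform as $\Lambda\to\infty$. The condition $\log N\le\sqrt T$ gives $\Lambda/T=o(1)$.

Let $\bar\delta$ be the first agent's $\hat\delta_T$. By Lemma B.2, it is likely that
$$|\hat P-P^*|\le C/\sqrt{NT},\qquad |\bar\delta-\delta_{P^*}|\le C\sqrt{L/T}. \tag{11}$$
By Lemma B.1, it remains to estimate $D[E]$ for each $E\in\mathcal E$.

*Dividing the data.* Put $M^2=\kappa\Lambda/(5n)$. We form $J$ units. Unit $j$ consists of one agent's periods from $\tau_j$ to $t_j$.

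- If $N\ge\log_2T$, the units are the $J=N$ agents, with $\tau_j=1$ and $t_j=T$.
- Otherwise we use only the first agent. Put $J=\lfloor\sqrt{\log_2T}\rfloor$ and $b=2^{\lfloor J/4\rfloor}$. For $1\le j\le J$, set $t_j=T/b^{J+1-j}$ and $\tau_j=t_j/b$. Then $\tau_1\ge\sqrt T$, and the units contain disjoint sets of transitions. Also $M^2=O(\log J)$, so $M^2/b=o(1)$.

Let $h_j=M/\sqrt{t_j}$ and $P_j=P^*+h_jE$. In both cases,
$$J\ge e^{\Lambda/5},\qquad h_j\le C/M,\qquad (\tau_j-1)h_j^2=o(1),\qquad t_jh_j/\sqrt{NT}=o(1). \tag{12}$$

Let $w_j$ and $\hat w_j$ be the weights of unit $j$ with step $h_j$. Using that unit's agent, put
$$Z_j=(\hat\delta_{t_j}-\bar\delta)/h_j.$$
We estimate $D[E]$ by the coordinatewise median of the $Z_j$ with weights $\hat w_j$.

*The total weight.* By (10), the $w_j$ have mean one, are uncorrelated, and have second moments at most $e^{\Lambda/10}$. Their average has variance at most $e^{-\Lambda/10}$. It is therefore likely that $\sum_jw_j\ge J/2$.

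*The weight of inaccurate units.* Call unit $j$ *bad* if $|\hat\delta_{t_j}-\delta_{P_j}|>y\sqrt{L/t_j}$. Under $\mathbf P_{P_j}$ this has probability at most $C/y^2$, by Lemma B.2.

Up to time $t_j$, the law $w_j\,d\mathbf P_{P^*}$ differs from $\mathbf P_{P_j}$ only in the kernel of the first $\tau_j-1$ transitions. Their Kullback–Leibler divergence is at most $C(\tau_j-1)h_j^2=o(1)$. Pinsker's inequality gives
$$\mathbf E_{P^*}\big[w_j\mathbb 1\{j\text{ is bad}\}\big]\le C/y^2+o(1).$$
Take $y$ to be a large constant. By Markov's inequality, it is likely that the bad units have total weight at most $J/20$. This step needs no independence between the agent's errors in different windows.

*Conclusion.* By (10)–(12), every ratio $\hat w_j/w_j$ lies in $[1/2,2]$ on the event (11). The bad units therefore carry at most $2/5$ of the estimated weight. For every other unit, Taylor's theorem gives
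$$|Z_j-D[E]|\le\frac{y\sqrt{L/t_j}+C\sqrt{L/T}}{h_j}+Ch_j\le\frac{C\sqrt L}{M}.$$
The weighted median obeys the same bound, and Lemma B.1 gives error $C\sqrt{L/\Lambda}$. Learners with total regret at most $L$ belong to $\mathcal L(L)$, so they are covered too. ∎

### B.3 THE UPPER BOUND IN THEOREM 4.2

We may assume that $N$ and $T$ are large and that $L\le\sqrt T$. Then the first bound in (11) is likely.

Fix $E\in\mathcal E\cup\{0\}$, and put $h=T^{-1/2}$ and $Q=P^*+hE$. Give agent $i$ the weights $w_i,\hat w_i$ with $\tau=1$ and $t=T$. Fix a state $s$, and write $v_i,\hat\delta_i,Y_i$ for her values of $v_T(s),\hat\delta_T(s),Y_T^Q(s)$. Define
$$\hat\delta^E(s)=\frac{\sum_i\hat w_iv_i\hat\delta_i}{\sum_i\hat w_iv_i}=\delta_Q(s)+\frac{\sum_i\hat w_iY_i}{\sum_i\hat w_iv_i}.$$
Regularity gives $|\mathbf E_{P^*}[w_iY_i]|=|\mathbf E_QY_i|\le L$.

For the variance, let $Q'$ be the kernel obtained by normalizing the rows of the entrywise ratio $Q^2/P^*$. The row sums before normalization are at most $1+Ch^2$. Also $|Q'-Q|\le Ch$, and $Q'\in\mathcal P$ for large $T$. By Lemma B.2,
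$$\mathbf E_{P^*}[w_i^2Y_i^2]\le(1+Ch^2)^T\,\mathbf E_{Q'}Y_i^2\le C(LT+T^2h^2)\le CLT.$$

By (10), $\max_i|\hat w_i/w_i-1|\le C/\sqrt N$ is likely. Apply Chebyshev's inequality to $\sum_iw_iY_i$ and Markov's inequality to $\sum_iw_i|Y_i|$. It is then likely that
$$\Big|\frac1N\sum_i\hat w_iY_i\Big|\le L+C\sqrt{LT/N}.$$
The average of $w_iv_i$ has mean at least $\kappa T/2$ and variance at most $CT^2/N$. So it is likely that $\sum_i\hat w_iv_i\ge cNT$. Hence
$$|\hat\delta^E-\delta_Q|\le C\big(L/T+\sqrt{L/(NT)}\big).$$
The quotient $(\hat\delta^E-\hat\delta^0)/h$ therefore estimates $D[E]$ within $C(L/\sqrt T+\sqrt{L/N})$, including the Taylor remainder $O(h)$. Apply Lemma B.1 to these quotients, $\hat\delta^0$ and $\hat P$. ∎

### B.4 THE LOWER BOUNDS IN THEOREMS 4.1 AND 4.2

Fix an admissible $P^*$ and a type $\theta$ in the interior of $\Theta$. For small $\varepsilon>0$, the type $\theta_\varepsilon$ in (2) belongs to $\Theta$. Write $\pi$ and $\pi^\varepsilon$ for the optimal thresholds of the two types. They agree at $P^*$, and mixed second derivatives in $(\theta,P)$ are bounded. Hence, for every kernel $Q$,
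$$|\pi_Q^\varepsilon-\pi_Q|\le C\varepsilon|Q-P^*|. \tag{13}$$

We use Le Cam's two-point argument. Suppose a class contains learners of these two types whose data under $P^*$ are at total variation distance less than $1/2$. Their discount factors differ by $\varepsilon$, so the minimax error for $\beta$ is at least $\varepsilon/2$.

*The plug-in learner.* At the start of $I_t$, this learner forms the empirical kernel $Q_t$ from the first $\lceil c_1t\rceil$ transitions out of each state-action pair. Throughout $I_t$ she uses her own type's optimal thresholds for $Q_t$. If those transitions are not all available, and also in period $1$, she uses threshold zero.

All thresholds are bounded. Each pair therefore has conditional probability bounded below in every period after the first. For a small constant $c_1$, the samples are unavailable with probability at most $C/t$.

Generate the transitions out of each pair from a pre-drawn i.i.d. list. Then $Q_t$ is defined on every sample path, and under any $P\in\mathcal P$, Hoeffding's inequality gives
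$$\mathbf E_PQ_t=P,\qquad \mathbf P_P\big(|Q_t-P|>y/\sqrt t\big)\le Ce^{-cy^2}. \tag{14}$$
By (4), her regret in each window is at most $C$.

She is also regular. Let $\mu_\delta$ be the stationary distribution under $P$ and choice probabilities $\delta$. All entries of $P$ are at least $\kappa$, so mixing is uniformly geometric and $\mu_\delta$ is smooth in $\delta$. If she uses $\delta$ throughout $I_t$, then
$$\mathbf E_P[Y_t^P(s)\mid\text{past}]=\tfrac t2\,\mu_\delta(s)\big(\delta(s)-\delta_P(s)\big)+O(1). \tag{15}$$
The function $Q\mapsto\mu_{\delta_Q}(s)(\delta_Q(s)-\delta_P(s))$ is $C^2$ and vanishes at $P$. By (14), its expectation at $Q_t$ is $O(1/t)$. The event of unavailable samples contributes $O(1)$ to (15) in expectation. Thus $|\mathbf E_PY_t^P(s)|\le C$.

*The imitating learner.* Put $M^2=C_1\Lambda$ for a large constant $C_1$. This learner has type $\theta_\varepsilon$ and follows the plug-in rule, with one change. When $|Q_t-P^*|\le M/\sqrt t$, she uses $\pi_{Q_t}$ in place of $\pi^\varepsilon_{Q_t}$. The bound on unavailable samples, (14) and (15) still apply.

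By (13), the change moves her thresholds by at most $C\varepsilon M/\sqrt t$. For every $P\in\mathcal P$, (4) and (15) give
$$\sum_{u\in I_t}\mathbf E_P\ell_u\le C(1+\varepsilon^2M^2),\qquad |\mathbf E_PY_t^P(s)|\le C(1+\varepsilon M\sqrt t). \tag{16}$$

To bound her total regret, put $d=|P-P^*|$. If $d>2M/\sqrt t$, then imitation implies $|Q_t-P^*|\le|Q_t-P|$. So in all cases
$$|Q_t-P^*|^2\,\mathbb 1\{\text{imitation}\}\le2|Q_t-P|^2+2d^2\,\mathbb 1\{td^2\le4M^2\}.$$
The sum of $td^2$ over powers of two with $td^2\le4M^2$ is at most $8M^2$. By (4), (13) and (14),
$$\sum_{u\le T}\mathbf E_P\ell_u\le C(\log T+\varepsilon^2M^2). \tag{17}$$

Under $P^*$, couple $N$ imitating learners with $N$ plug-in learners of type $\theta$, using the same initial state, shocks and lists. The two data sets coincide unless some $|Q_t-P^*|$ exceeds $M/\sqrt t$. By (14), this has probability at most $CN(\log_2T)e^{-cM^2}$, which is less than $1/2$ for large $C_1$.

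*Choosing $\varepsilon$.* Take $L_0$ large and $c$ small. With $\varepsilon=c\min\{1,\sqrt{L/\Lambda}\}$, (16) puts both learners in $\mathcal L(L)$. If $L\ge L_0\log T$, (17) bounds their total regret by $L$. This proves the lower bounds in Theorem 4.1.

With $\varepsilon=c/\sqrt{T\Lambda}$, (16) puts both learners in $\mathcal R(L_0)$. This gives the second term in the lower bound of Theorem 4.2.

For the first term, compare the plug-in learners of types $\theta$ and $\theta_\varepsilon$. Their choice probabilities are functions of the observed history, bounded away from $0$ and $1$. By the chain rule, (13) and (14), the Kullback–Leibler divergence between the two data sets is at most
$$CN\sum_{t=2,4,\dots,T}t\,\varepsilon^2\,\mathbf E_{P^*}|Q_t-P^*|^2\le CN\varepsilon^2\log T.$$
Take $\varepsilon=c/\sqrt{N\log T}$ and apply Pinsker's inequality. ∎

### B.5 PROOF OF THEOREM 4.3

The proof combines a gradient domination inequality of the kind used by Mei et al. (2020) with the averaging method for Markov noise (Benveniste et al., 1990). All bounds are uniform in $\theta\in\Theta$ and $P\in\mathcal P$.

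*The mean update.* For fixed thresholds $x$, let $P_x$ be the state transition matrix and $\mu_x\ge\kappa$ its stationary distribution. Let $V^x$ be the expected discounted sum of the $R_t$, and put $q^x=\Delta r+\beta\Delta P\,V^x$. The expected value of $-\log p_t$ is at most $\log2$, so $V^x$ is bounded uniformly over $x\in\mathbb R^{\mathcal S}$. Take $B\ge1+\sup|q^x|$.

At $\pi=\pi_P$ we have $V^\pi=V_P$ and $q^\pi=\pi$. Differentiating the Bellman equation for $V^x$ gives
$$\frac{\partial V^x}{\partial x(s)}=\sigma'(x(s))\big(q^x(s)-x(s)\big)\,(I-\beta P_x)^{-1}e_s. \tag{18}$$
This derivative vanishes at $\pi$, so $q^x-\pi=O(|x-\pi|^2)$.

Let $\Phi(x)=\sum_s(V_P(s)-V^x(s))$. Let $\operatorname{kl}(x,x')$ be the vector of Bernoulli divergences $\mathrm{KL}(\sigma(x(s))\,\|\,\sigma(x'(s)))$. Subtracting the Bellman equations gives
$$V_P-V^x=(I-\beta P_x)^{-1}\operatorname{kl}(x,\pi),\qquad V_P-V^x\le(I-\beta P_\pi)^{-1}\operatorname{kl}(x,q^x).$$
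Hence, on the box $[-B,B]^{\mathcal S}$,
$$c|x-\pi|^2\le\Phi(x)\le C|q^x-x|^2. \tag{19}$$

Write $\zeta_t=(a_t-\sigma(x_t(s_t)))e_{s_t}$. For the chain with fixed thresholds $x$, define
$$m_k(x,s)=\mathbf E[\zeta_0R_k\mid s_0=s],\qquad b_k(x)=\sum_s\mu_x(s)m_k(x,s),\qquad b=\sum_{k\ge0}\beta^kb_k.$$
Conditioning on the first action gives
$$b(x)(s)=\mu_x(s)\,\sigma'(x(s))\,\big(q^x(s)-x(s)\big).$$
By (18) and (19), on the box,
$$\nabla\Phi\cdot b\le-c_0\Phi,\qquad b(x)=-\Gamma(x-\pi)+O(|x-\pi|^2). \tag{20}$$
Here $\Gamma$ is diagonal with entries at least $c_0>0$, and $c_0$ does not depend on the step sizes.

**Lemma B.3.** *For a bounded Lipschitz function $\psi$ on the box,*
$$\mathbf E_P\big[\psi(x_t)\big(R_tz_t-b(x_t)\big)\big]=O(\alpha_t).$$

*Proof.* Both $R_t$ and $z_t$ are bounded, so $|x_{t+1}-x_t|\le C\alpha_t$. Also $\alpha_{t-k}\le(k+1)\alpha_t$ for $k<t$.

First let $g(x,s)$ be bounded by $1$ and $1$-Lipschitz in $x$. Put $g_k(x,\cdot)=P_x^kg(x,\cdot)-\mu_xg(x,\cdot)$. For $k\ge1$ this equals $(P_x-\mathbf 1\mu_x)^kg(x,\cdot)$. By uniform mixing and the product rule, the supremum and the Lipschitz constant of $g_k$ are at most $C\lambda^k$ for some $\lambda<1$. Replacing $x_{u+1}$ by $x_u$ and averaging over one transition gives
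$$\mathbf Eg_k(x_{u+1},s_{u+1})=\mathbf Eg_{k+1}(x_u,s_u)+O(\lambda^k\alpha_u).$$
Iterating back to time $1$ yields
$$\mathbf E\big[g(x_t,s_t)-\mu_{x_t}g(x_t,\cdot)\big]=O(\alpha_t). \tag{21}$$

Now expand $R_tz_t=\sum_{k<t}\beta^kR_t\zeta_{t-k}$. During periods $t-k,\dots,t$, the thresholds move by $O((k+1)^2\alpha_t)$. Coupling with the chain whose thresholds are frozen at $x_{t-k}$ gives
$$\mathbf E[\psi(x_t)R_t\zeta_{t-k}]=\mathbf E[\psi(x_{t-k})m_k(x_{t-k},s_{t-k})]+O((k+1)^3\alpha_t).$$
The functions $m_k$ and $b_k$ are bounded and $O(k+1)$-Lipschitz. Apply (21) at time $t-k$, then replace $x_{t-k}$ by $x_t$. The right side becomes $\mathbf E[\psi(x_t)b_k(x_t)]+O((k+1)^3\alpha_t)$. Multiply by $\beta^k$ and sum over $k<t$. The omitted terms of $b$ contribute $O(\beta^t)$. ∎

*Regret.* By (18) and the choice of $B$, moving a coordinate from outside $[-B,B]$ to the nearest endpoint decreases $\Phi$. Taylor's theorem, Lemma B.3 and (20) therefore give
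$$\mathbf E\Phi(x_{t+1})\le(1-c_0\alpha_t)\mathbf E\Phi(x_t)+C\alpha_t^2.$$
A nonnegative sequence that satisfies this recursion for all large $t$ is $O(\alpha_t)$, provided that $\gamma<1$, or that $\gamma=1$ and $c_0A>1$ (Chung, 1954). This follows by induction, because $\alpha_t-\alpha_{t+1}\le c'\alpha_t^2$ for some $c'<c_0$ and all large $t$. By (19) and (4), both $\mathbf E|x_t-\pi|^2$ and $\mathbf E\ell_t$ are $O(\alpha_t)$.

*Bias.* Since $|\pi|\le B-1$, clipping can occur for large $t$ only if $|x_t-\pi|\ge1/2$. This has probability $O(\alpha_t)$, and the correction has size $O(\alpha_t)$. Lemma B.3 with $\psi=1$ and (20) give
$$\mathbf Ex_{t+1}-\pi=(I-\alpha_t\Gamma)(\mathbf Ex_t-\pi)+O(\alpha_t^2).$$
The same recursion shows that $|\mathbf Ex_t-\pi|=O(\alpha_t)$. By (21) and a second-order expansion at $\pi$,
$$\mathbf E\big[\mathbb 1\{s_t=s\}(a_t-\delta_P(s))\big]=\mathbf E\big[\mu_{x_t}(s)\big(\sigma(x_t(s))-\delta_P(s)\big)\big]+O(\alpha_t)=O(\alpha_t).$$
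Summing over any window bounds both the regret and $|\mathbf E_PY_t^P(s)|$ by $CT^{1-\gamma}$. ∎

## C OMITTED PROOF FOR COROLLARY 5.1

The kernels have a common, strongly connected support. By Theorem 3.1, it suffices to recover the type measurably from the function $q\mapsto\delta_q$.

The value of replacement does not depend on the state. The logit inversion of Hotz and Miller (1993) therefore gives $V_q(s)=\text{constant}-\log\delta_q(s)$. Substituting into (1) gives
$$\sigma^{-1}(\delta_q(s))=c(s)-RC+\beta Z_q(s),\qquad Z_q(s)=\sum_jq_j\log\frac{\delta_q(s\oplus j)}{\delta_q(j)}. \tag{22}$$

Suppose that $\delta_q=\delta$ for all $q$ in the open set. Since $\beta>0$, the linear function $q\mapsto Z_q(s)$ is then constant on that set. Hence $\delta(s\oplus j)/\delta(j)$ does not depend on $j$. Taking $s=m$ gives $\delta(0)=\delta(1)$, and then $\delta(s\oplus1)=\delta(s)$ for every $s$. So $\delta$ is constant, $Z_q=0$, and (22) makes $c$ constant. This contradicts the hypothesis.

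Thus $\delta_q(s)\ne\delta_{q'}(s)$ for some $q,q',s$, and (22) gives
$$\beta=\frac{\sigma^{-1}(\delta_q(s))-\sigma^{-1}(\delta_{q'}(s))}{Z_q(s)-Z_{q'}(s)}.$$
Taking the first such triple in a fixed countable dense list makes this formula measurable. Equation (22) then determines $c(s)-RC$ for every $s$, and $c(0)=0$ separates $c$ from $RC$. ∎
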